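# How Many Sources Can Knowledge-Guided Wasserstein DRO Use? A Computational Threshold Near $\log d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge-guided Wasserstein distributionally robust optimization (KG-WDRO) shrinks a regression toward the span of $M$ pre-trained predictors. We study the model behind its lasso-type version, in which the target differs from that span in $s$ of its $d$ coordinates. The design has bounded sparse eigenvalues, and the sources and the discrepancy are arbitrary. We show that KG-WDRO always attains a slow $N^{-1/2}$ rate, and that even one source can hold it to that rate for every radius. We then give an estimator that attains the minimax rate $\sigma^2(M+s\log(ed/s))/N$ in time $e^{\tilde O(M)}\operatorname{poly}(N,d)$, at any signal strength. This is polynomial for up to $\log d/(\log\log d)^4$ sources. Finally, we show that beating the slow rate with $M\gg\log d$ sources would solve a Gaussian detection problem, for which we prove that all polynomials of degree up to a constant times $M$ fail. Under the corresponding low-degree conjecture, the efficient sample complexity jumps from $s\log d$ to at least order $s^2$ near $M=\log d$. Beyond this point, KG-WDRO is rate-optimal among polynomial-time estimators over a wide range of signal strengths.

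## 1 Introduction

A practitioner with a small sample often has several predictors trained elsewhere. It is natural to combine them linearly and to correct the few coordinates in which the target population differs. Wang, Wang, Liu and Si (2025) showed that this procedure is a Wasserstein DRO problem whose transport cost forbids any change in the prior predictions. They left its statistical guarantees, and the choice of its radius, open.

Statistically, a source costs almost nothing. Exhaustive search over the $s$ corrected coordinates has error of order $\sigma^2(M+s\log(ed/s))/N$, so each source adds one parameter. With no sources, efficient methods reach the same rate on any well-conditioned design. One would therefore expect a moderate number of sources to cause no difficulty.

The difficulty is that the span of the sources may contain nearly sparse vectors, as it does when the sources are noisy estimates of sparse predictors. A large sparse correction can then almost cancel a large combination of sources. This work locates, up to a power of $\log\log d$, the number of sources at which such cancellations become computationally intractable.

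### 1.1 Related Works

#### 1.1.1 Wasserstein DRO

Blanchet, Kang and Murthy (2019) identified Wasserstein DRO for least squares with the square-root lasso of Belloni, Chernozhukov and Wang (2011). Wang et al. (2025) introduced knowledge-guided costs. Wang, Si and Liu (2025) extended them and developed asymptotic inference and tuning. Our results are high-dimensional, and our lower bound concerns all efficient estimators.

#### 1.1.2 Transfer Learning

Bastani (2021), Li, Cai and Li (2022) and Tian and Feng (2023) assume a sparse or small difference between the target and a source. Gu, Han and Duan (2025) and Lin et al. (2024) also estimate the scales of the sources. We assume nothing about how the sources relate to each other, to the design, or to the discrepancy.

#### 1.1.3 Ill-Conditioned Sparse Regression

Projecting out the sources leaves a sparse regression that can be arbitrarily ill-conditioned. Kelner, Koehler, Meka and Rohatgi (2023, 2024) treat the closest setting, a covariance with $M$ outlying eigenvalues. Their polynomial-time bound for unknown covariance is of order $\sigma^2(s^4+s^2M)\log d/N$. Chandrasekaran, Meka and Stavropoulos (2025) allow any design but need a random support.

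Zhang, Wainwright and Jordan (2014) proved hardness for estimators with sparse output. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) gave low-degree evidence, based on a negative spike, that any efficient estimator needs about $s^2$ samples. Their designs are ill-conditioned on sparse vectors. We borrow the negative spike and show that slightly more than $\log d$ sources can hide it inside a well-conditioned design.

### 1.2 Our Contribution

We make three contributions. **Guarantees:** We give an explicit radius at which KG-WDRO attains the slow rate, and show that it can suffer severe negative transfer (Theorem 1). **Algorithm:** We attain the minimax rate for arbitrary sources in time $e^{\tilde O(M)}\operatorname{poly}(N,d)$ (Theorem 2). By comparison, a grid search over the source weights takes time of order $\mathrm{SNR}^{M}$. **Hardness:** We give evidence that the exponential dependence on $M$ is necessary (Theorems 3 and 4).

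All four theorems are unconditional. Passing from Theorems 3 and 4 to a statement about all polynomial-time estimators requires Conjecture 1.

**Example 1.** Take $\sigma=1$, $d=s^4$, $N=s^2$, and a discrepancy of $\ell_1$-norm at most $\sqrt s$. The worst-case prediction errors have the following orders.

| Number of sources | Exhaustive search | Best polynomial-time estimator |
|---|---|---|
| $M\le \log d/(\log\log d)^4$ | $\log d/s$ | $\log d/s$ |
| $\log d\ll M\le s$ | $\log d/s$ | $\sqrt{\log d/s}$ under Conjecture 1, attained by KG-WDRO |

### 1.3 Notations & Organizations

The integers $N$, $d$ and $M\ge1$ are the target sample size, the dimension and the number of sources. An unmarked norm is Euclidean, or the operator norm for a matrix. For an index set $J$, $A_J$ denotes the corresponding columns of the design $A$, and $v_J$ the restriction of a vector $v$. The letters $c,C$ denote positive absolute constants. Running time counts arithmetic operations on real numbers.

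Section 2 describes the model, Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Knowledge-Guided Wasserstein DRO

Let $\Theta=\operatorname{span}\{\theta_1,\dots,\theta_M\}$. Consider the cost that charges $\|x-u\|_\infty^2$ for moving a covariate from $x$ to $u$, and forbids changing the response or any $\theta_i^\top x$. By Theorem 1 of Wang et al. (2025), the robust least-squares estimator with radius $\delta$ is

$$
\hat\beta_{\rm KG}\in\arg\min_\beta\Big\{N^{-1/2}\|\mathbf y-\mathbf X\beta\|+\sqrt\delta\,\min_{\vartheta\in\Theta}\|\beta-\vartheta\|_1\Big\}.
$$

For $\delta=\infty$ this is least squares over $\Theta$.

### 2.2 Sparse Discrepancy from the Prior Knowledge

We observe the design, the sources, and

$$
\mathbf y=\mathbf X\beta^*+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_N),\qquad \beta^*=\vartheta^*+z,\qquad \vartheta^*\in\Theta,\quad\|z\|_0\le s,
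$$

where $1\le s\le d$. Put $A=\mathbf X/\sqrt N$, $y=\mathbf y/\sqrt N$, $e=\sigma\varepsilon/\sqrt N$ and $F=A\Theta$. The loss is $\mathcal L(\hat\beta)=\|A(\hat\beta-\beta^*)\|^2$.

We use the usual sparse eigenvalue condition, with constants fixed for definiteness:

$$
\tfrac12\|v\|\le\|Av\|\le2\|v\|\quad\text{whenever }\|v\|_0\le k. \tag{SE$(k)$}
$$

This condition does not involve the sources.

### 2.3 Low-Degree Polynomials

For two distributions $\mathbb P$ and $\mathbb Q$, define

$$
\operatorname{Adv}_\Delta(\mathbb P,\mathbb Q)=\sup_{\deg f\le\Delta}\frac{|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|}{\sqrt{\operatorname{Var}_{\mathbb Q}f}} .
$$

A vanishing advantage at degree $\Delta\gg\log d$ is standard evidence that no polynomial-time test distinguishes them (Hopkins, 2018; Kunisky, Wein and Bandeira, 2022). The heuristic has known exceptions; see Jia and Vijayaraghavan (2026).

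## 3 The Limits of Knowledge-Guided Estimation

### 3.1 The Rate of KG-WDRO

**Theorem 1 (Slow Rate and Negative Transfer).**

(i) *Suppose the columns of $A$ have norm at most $2$ and $\|z\|_1\le h$. Take $\delta=64\log(2d)/N$. With probability at least $0.9-1/(2d)$,*

$$
\mathcal L(\hat\beta_{\rm KG})\le C\Big(\frac{\sigma^2M}{N}+\sigma h\sqrt{\frac{\log 2d}{N}}+\frac{h^2\log 2d}{N}\Big).
$$

(ii) *Let $A=I_N$, let $D<N$ be an integer, and put $h=5D\sigma/\sqrt N$. There are a $1$-sparse target with $\|\beta^*\|_1=h$ and a single source with the following property. With probability tending to one as $D\to\infty$,*

$$
\mathcal L(\hat\beta_{\rm KG})\ge \frac{\sigma h}{140\sqrt N}\quad\text{simultaneously for all }\delta\ge0 .
$$

In (ii), the square-root lasso that ignores the source has error $O(\sigma^2\log N/N)$. With $D=N-1$, KG-WDRO is not even consistent, although the cosine between the source and the target tends to one.

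### 3.2 Few Sources

We enlarge the knowledge to $\Theta+\operatorname{span}\{e_j:j\in J\}$, where $e_j$ are the coordinate vectors, and take $\delta=\infty$. Equivalently, we also forbid transport along the coordinates in $J$. The task is to find a set $J$ of size $O(s)$ that covers the significant part of $z$.

Two obstacles arise. Adding a correct coordinate need not visibly reduce the residual, so progress cannot be checked. Also, a greedy search may add $M$ wrong coordinates for each correct one, and so leave the range of SE$(O(s))$. We therefore alternate random growth with random pruning.

Let $P_J$ and $\Pi_J$ be the projections onto $F+\operatorname{col}(A_J)$ and $\operatorname{col}(A_J)$. Set

$$
\eta=480^{-2},\qquad m=1920^2s/\eta,\qquad C_0=4902,\qquad \Lambda=\log(3M).
$$

**Grow$(J,U)$.**

1. Let $Q\in\mathbb R^{N\times M}$ hold an orthonormal basis of $(I-\Pi_J)F$, padded with zero columns.
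2. Put $r=(I-P_J)y$ and $\omega=\max_{|T|\le m}\|A_T^\top r\|$. Form $Z=[A^\top Q,\ A^\top r/\omega]$, with $0/0=0$.
3. Draw $u\sim\mathcal N(0,I_{M+1})$. Among the $m$ largest entries of $|Zu|$, add to $J$ those with $(Zu)_j^2\ge U$.

**Prune$(J,W)$**, for $J\subseteq W$. Put $T=W\setminus J$ and $p=16M\Lambda^2/s$. If $p>1/2$, draw a size uniformly from $\{0,\dots,|T|\}$ and return a uniformly random subset of $T$ of that size. Otherwise proceed as follows.

1. Let $b=(A_W^+y)_T$. Let $V$ have columns $(A_W^+A\theta_i)_T$ for $i\le M$, and denote its rows by $V_j^\top$.
2. Form $B\subseteq T$ by including each index independently with probability $p$. Regress $b_B$ on the rows $V_B$ to get $\hat\kappa$, and put $\hat z=b-V\hat\kappa$.
3. Maximize $\sum_jw_j$, to additive accuracy one, over $w\in[0,1]^T$ subject to $\sum_jw_jV_jV_j^\top\preceq(2/p)V_B^\top V_B$. Put $T_1=\{j:w_j<1/2\}$.
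4. Draw $\hat g$ uniformly from $\{0,1,\dots,\lceil\Lambda\rceil\}\cdot\lceil s/\Lambda\rceil$. Return $T_1$ together with the $\hat g$ largest entries of $|\hat z|$ on $T\setminus T_1$.

**Algorithm 1.** One run starts from $J_0=\emptyset$ and performs the following for $t=1,\dots,M$.

1. Starting from $J_{t-1}$, apply Grow $R=\lceil C_1s/M\rceil$ times, with independent $U\sim\mathrm{Unif}[0,1]$.
2. Apply Grow $R'=\lceil\eta^{-1}\log(4C_0)\rceil$ more times with $U=0$. Call the result $W_t$.
3. Let $t'$ be $t$ with its lowest nonzero binary digit removed. Set $J_t=J_{t'}\cup\mathrm{Prune}(J_{t'},W_t)$.

A run is abandoned if a set exceeds $Ls-m$ elements. The absolute constants $C_1$ and $L$ are fixed in Appendix B. After several independent runs, select the visited set $J$ of size at most $Ls-m$ that minimizes $\|(I-P_J)y\|$. Output least squares over the corresponding enlarged knowledge.

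**Theorem 2 (Minimax Rate with Arbitrary Sources).** *Suppose SE$(Ls)$ holds and $\alpha\in(0,1)$. With $\lceil e^{CM\Lambda^4}\log(2/\alpha)\rceil$ runs, Algorithm 1 satisfies, with probability at least $1-\alpha$,*

$$
\mathcal L(\hat\beta)\le C\sigma^2\,\frac{M+s\log(ed/s)+\log(2/\alpha)}{N}.
$$

*Each run takes time $\operatorname{poly}(N,d,M)$, and $\hat\beta$ differs from a point of $\Theta$ in at most $Ls$ coordinates.*

The algorithm uses neither $\sigma$ nor any bound on $z$ or $\vartheta^*$. When $\dim F=M$ the rate is minimax, by the parametric lower bound and that of Raskutti, Wainwright and Yu (2011).

A stronger design condition removes the exponential factor, at a cost in the rate.

**Corollary 1.** *If SE$(CsM)$ holds, a polynomial-time estimator has $\mathcal L(\hat\beta)\le C\sigma^2(sM\log(2d)+\log(2/\alpha))/N$ with probability at least $1-\alpha$.*

**Remark 1.** The algorithm combines several known devices. Guessing a subset free of errors goes back to Fischler and Bolles (1981) and Berman and Karpinski (2002). The binary schedule is that of Bentley and Saxe (1980). The accounting over scales is related to Zhang's (2011) analysis of orthogonal matching pursuit.

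### 3.3 Many Sources

Let $K=10^4L$, and consider sequences with $d\to\infty$ and

$$
s\le d^{1/4},\qquad M\le s\log d,\qquad Ks\log d\le D\le s^2\min\{1,\log^2d/M\}. \tag{1}
$$

Put $\lambda=Ks\log d/M$, $\epsilon^2=s\log d/(100D)$ and $\rho^2=24/25$.

**The two-spike problem.** We observe $H\in\mathbb R^{M\times d}$, $G\in\mathbb R^{D\times d}$ and $w\in\mathbb R^D$. Under $\mathbb Q$, all entries are independent standard Gaussians. Under $\mathbb P$, we draw $\xi$ uniformly among the vectors with $s$ nonzero entries, each equal to $\pm s^{-1/2}$, and set

$$
H=H_0+\sqrt\lambda\,u\xi^\top,\qquad G=G_0(I-\xi\xi^\top)+\epsilon\mu\xi^\top,\qquad w=\rho\mu+g/5 .
$$

Here $H_0,G_0,u,\mu,g$ are independent and standard Gaussian.

The block $G$ nearly annihilates $\xi$, and $w$ is a noisy copy of what remains. The block $H$ restores the length of $\xi$ using only $M$ rows. The sources will cancel exactly those rows.

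**Theorem 3 (Low-Degree Lower Bound).** *Under (1), $\operatorname{Adv}_\Delta(\mathbb P,\mathbb Q)\to0$ for $\Delta\le M/(100K)^2$.*

**Conjecture 1.** Under (1) with $M/\log d\to\infty$, no randomized polynomial-time test has type I error $o(1)$ and power at least $1/3$.

This is the low-degree prediction for the two-spike problem. We do not have a reduction to it from a previously studied problem.

**Theorem 4 (Reduction).** *Let $M/\log d\to\infty$, $s\le d^{1/4}$ and $N\le\operatorname{poly}(d)$. Suppose that*

$$
Ks\log d\le D:=\Big\lfloor \frac{h\sqrt{N\log d}}{10\sigma}\Big\rfloor\le\min\{s^2,N/2\}. \tag{2}
$$

*Assume that a polynomial-time estimator achieves*

$$
\mathcal L(\hat\beta)\le\frac{\sigma h}{2000}\sqrt{\frac{\log d}{N}}
$$

*with probability at least $1/2$ on every instance with SE$(Ls)$, $M$ sources, $\|z\|_0\le s$ and $\|z\|_1\le h$. Then Conjecture 1 is false.*

The estimator may know all the parameters and may output a dense vector. Appendix C extends the reduction to i.i.d. Gaussian covariates with known covariance, drawn independently of the sources.

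Under (2) and $M\le D$, the middle term of Theorem 1(i) dominates the other two. This gives the following.

**Corollary 2 (Computational Optimality of KG-WDRO).** *Assume Conjecture 1, the parameter conditions of Theorem 4, and $M\le D$. The best worst-case rate in polynomial time is $\sigma h\sqrt{\log d/N}$, up to absolute constants, and KG-WDRO attains it.*

Taking $D=\lfloor N/2\rfloor$ in Theorem 4 shows, under the conjecture, that the error remains of order $\sigma^2$ for sample sizes up to $s^2$.

## 4 Conclusion

Up to nearly $\log d$ arbitrary sources can be used at the minimax rate in polynomial time. Under a low-degree conjecture, slightly more than $\log d$ cannot, and the convex KG-WDRO estimator is then the best efficient method throughout the range (2).

Three questions remain. The two thresholds differ by a factor $(\log\log d)^4$. The lower bound stops at error $\sigma^2s^2/N$. The constants in Algorithm 1 are far too large for practical use.

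## A Proof of Results on KG-WDRO

**Proof of Theorem 1(i).** This is the standard slow-rate argument. Let $v=A(\hat\beta_{\rm KG}-\beta^*)$. Let $a\le\sqrt\delta h$ and $\hat a$ be the penalty terms at $\beta^*$ and $\hat\beta_{\rm KG}$.

Optimality gives $0\le\|e-v\|\le\|e\|+a-\hat a$. Squaring, and treating the cases $\hat a\ge a$ and $\hat a<a$ separately, we get

$$
\|v\|^2\le2\langle e,v\rangle+2\|e\|a+a^2-\|e\|\hat a .
$$

The direction of $e$ is uniform on the sphere. Hence $2\|A^\top(I-P_\emptyset)e\|_\infty\le\sqrt\delta\|e\|$, except with probability $2de^{-N\delta/32}=1/(2d)$. On that event, $2\langle e,v\rangle\le2\|P_\emptyset e\|\|v\|+\|e\|(a+\hat a)$. Therefore

$$
\|v\|\le2\|P_\emptyset e\|+\sqrt{3\|e\|a}+a .
$$

Markov's inequality for $\|P_\emptyset e\|^2$ and $\|e\|^2$ completes the proof. ∎

**Proof of Theorem 1(ii).** Work in units of $\sigma/\sqrt N$, so that the noise is $\varepsilon$. Let $T=\{2,\dots,D+1\}$, $\beta^*=5De_1$ and $\theta=\beta^*-\mathbf 1_T$. With probability tending to one, $|\varepsilon_1|\le D$, $\sum_T|\varepsilon_j|\le D$, and at least $D/7$ indices $j\in T$ have $\varepsilon_j\le-1$.

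Let $r=y-\hat\beta_{\rm KG}$. The optimality conditions say that $\theta^\top r=0$, and that $r$ equals $y-\hat\kappa\theta$ clipped to $[-t,t]$, for some $\hat\kappa$ and some $t\ge0$.

If $t>1/2$ and $\hat\kappa<1/2$, then $r_1\ge1/2$ and $r_j\le|\varepsilon_j|+1/2$ on $T$. This gives $\theta^\top r\ge D$, a contradiction.

In the remaining cases, every $j\in T$ with $\varepsilon_j\le-1$ has $r_j\ge\varepsilon_j+1/2$, so its fitted coefficient is at most $-1/2$. The loss is therefore at least $D/28$ in these units, which is the claim. ∎

## B Proof of Results for Few Sources

Put $k=Ls$ and $\nu=\max_{|J|\le k}\|P_Je\|$. Gaussian concentration and a union bound give, with probability at least $1-\alpha/2$,

$$
\nu^2\le C\sigma^2\big(M+s\log(ed/s)+\log(2/\alpha)\big)/N. \tag{3}
$$

From now on the data are fixed, and probabilities refer to the algorithm. Let $E(J)=\|z_{J^c}\|^2$ be the uncovered energy. Call $J$ *successful* if $|J|\le k-m$ and $\sqrt{E(J)}\le16\nu$.

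**Lemma A1.** *If a successful set $J$ is visited, then $\mathcal L(\hat\beta)\le(34\nu)^2$.*

*Proof.* Let $a=\|A(\hat\beta-\beta^*)\|$ and $a'=\|Az_{J^c}\|\le32\nu$. The residual of $\hat\beta$ is at most that of $\vartheta^*+z_J$. Expanding the squares gives $a^2\le a'^2+2\nu(a+a')$, so $a\le a'+2\nu$. ∎

We may assume $z\ne0$. Let $a_1\le a_2\le\cdots$ be the nonzero values of $z_j^2$. Let $\psi$ be the piecewise linear function with $\psi(0)=0$ and $\psi(a_1+\dots+a_i)=i$, held constant beyond $\|z\|^2$. It is concave and at most $s$. Any set of nonzero coordinates with energy at most $x$ has at most $\lfloor\psi(x)\rfloor$ elements.

For $E=E(J)>0$, define $n(E)=E\,\psi'(\eta E)$, using the right derivative. Thus $n(E)=E/a_i$, where $a_1+\dots+a_{i-1}\le\eta E<a_1+\dots+a_i$.

The coordinates with $z_j^2<E/n(E)$ have total energy at most $\eta E$. So some uncovered coordinate has $z_j^2\ge a_i$, which gives $n(E)\ge1$. Together with $\eta E<sa_i$ and concavity, this yields

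$$
1\le n(E)\le s/\eta,\qquad \psi(\eta E)-\psi(\gamma\eta E)\ge(1-\gamma)\eta\,n(E)\quad(0\le\gamma\le1). \tag{4}
$$

**Lemma A2 (Growth).** *Let $|J|\le k-m$.*

(a) *With $U$ uniform, Grow adds at most $\min\{m,9(M+1)\}$ indices in expectation.*

(b) *Suppose $J$ is not successful, and write $E=E(J)$ and $n=n(E)$. If $U\le1/n$, then with probability at least $ce^{-CMn/m}$ the uncovered energy falls to at most $(1-\eta)E$.*

*Proof.* Any $m$ rows of $Z$ form a matrix of norm at most $3$. So the $m$ largest values of $(Zu)_j^2$ sum to at most $9\|u\|^2$. This proves (a).

For (b), we first find a direction in which $Z$ correlates with the uncovered part of $z$. Put $v=z_{J^c}$, $q=(I-\Pi_J)Av$ and $e'=(I-P_J)e$. By SE$(k)$, we have $\sqrt E/2\le\|q\|\le2\sqrt E$. Also $q=QQ^\top q+(r-e')$, and the two terms are orthogonal.

The definition of $\nu$ gives $\|A_T^\top e'\|\le2\nu$ for $|T|\le m$, and hence $\omega\le4\sqrt E+2\nu$. The vector $\phi=(Q^\top q,\omega)$ therefore has $\|\phi\|\le5\sqrt E$. It satisfies $Z\phi=A^\top(q+e')$, so

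$$
\langle v,Z\phi\rangle\ge E/4-2\nu\sqrt E\ge E/8 .
$$

For the normalized vectors, $\langle\bar v,Z\bar\phi\rangle\ge1/40$.

Let $I=\{j:\bar v_j^2\ge1/n,\ |(Z\bar\phi)_j|\ge|\bar v_j|/160\}$. Indices failing the first condition contribute at most $3\sqrt\eta=1/160$ to this inner product. Indices failing the second contribute at most $1/160$. Hence $3\|\bar v_I\|\ge1/80$, that is, $\|\bar v_I\|^2\ge4\eta$.

Write $u=a\bar\phi+u'$ with $u'\perp\bar\phi$, and set $a_0=160+960\sqrt{2Mn/m}$. The event

$$
\{a_0\le a\le a_0+1,\ \|u'\|^2\le2M\}
$$

has probability at least $ce^{-CMn/m}$ and is symmetric in $u'$.

On this event, each $j\in I$ has $|(Zu)_j|\ge a_0/(160\sqrt n)$ for at least one sign of $u'$. So, with conditional probability at least $1/2$, this inequality holds on a subset of $I$ with energy at least $2\eta E$.

These indices pass the threshold $U$, because $a_0\ge160$. They are also among the $m$ largest entries. Indeed, the $m$-th largest entry of $|Zu|$ is at most

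$$
\frac{3(2a_0+\sqrt{2M})}{\sqrt m}<\frac{a_0}{160\sqrt n},
$$

where we used $m\ge1920^2n$. ∎

**Lemma A3 (Pruning).** *Let $J\subseteq W$ with $|W|\le k-m$, and let $T=W\setminus J$. Suppose $S_0\subseteq T$, $|S_0|\le g\le s$, and*

$$
\max\{E(W),\ \|z_{T\setminus S_0}\|^2,\ \nu^2\}\le x.
$$

*With probability at least $\exp\{-C\Lambda(1+gM\Lambda^2/s)\}$, the output $T'$ of Prune satisfies*

$$
|T'|\le3g+4s/\Lambda,\qquad E(J\cup T')\le C_0x .
$$

*Proof.* If $p>1/2$, then $T'=S_0$ with probability at least $(k+1)^{-(g+1)}$. This suffices, since $s<32M\Lambda^2$.

Now let $p\le1/2$, and write $\vartheta^*=\sum_i\kappa_i\theta_i$. Since $\|A_W^+\|\le2$, we have

$$
b=V\kappa+z_{S_0}+\zeta,\qquad\|\zeta\|\le\sqrt x+2(2\sqrt x+\nu)\le7\sqrt x .
$$

The set $B$ misses $S_0$ with probability at least $e^{-2pg}$. Condition on this event, and let $T_0=T\setminus S_0$.

Apply Proposition A1 to the rows in $T_0$ with $\tau=M\Lambda/s$. It gives weights $w^0_j\in[0,1]$, at most $s/\Lambda$ of which differ from one. After whitening, Proposition A2 shows that

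$$
V_B^\top V_B\succeq\sum_{j\in B}w^0_jV_jV_j^\top\succeq\frac p2\sum_{j\in T_0}w^0_jV_jV_j^\top,
$$

except with probability $Me^{-2\Lambda}\le1/9$. By Markov's inequality, $\|\zeta_B\|^2\le4p\|\zeta\|^2$ except with probability $1/4$. Assume that both bounds hold.

Extended by zero, $w^0$ is feasible in step 3. Therefore $|T_1|\le2(s/\Lambda+g+1)$. Least squares gives $\|V_B(\hat\kappa-\kappa)\|\le\|\zeta_B\|$, so the constraint in step 3 yields

$$
\|V_{T\setminus T_1}(\hat\kappa-\kappa)\|^2\le(4/p)\|\zeta_B\|^2\le16\|\zeta\|^2.
$$

Thus $\hat z$ is within $5\|\zeta\|$ of $z_{S_0}$ on $T\setminus T_1$.

With probability at least $1/(\Lambda+2)$, we have $g\le\hat g\le g+s/\Lambda+1$. Keeping the $\hat g$ largest entries then at most doubles this distance, so $\|z_{S_0\setminus T'}\|\le70\sqrt x$. Hence $E(J\cup T')\le4902x$. The size bound follows from $s/\Lambda\ge32$. ∎

**Proof of Theorem 2.** We prescribe a target energy for each value of $t$ and bound the probability of meeting all the targets.

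*Targets.* Put $x_0=\|z\|^2$. Given $x_{t-1}$, define $\bar x_t\in[0,x_{t-1}]$ and $x_t$ by

$$
\psi(\eta\bar x_t)=\big(\psi(\eta x_{t-1})-s/M\big)_+,\qquad x_t=\bar x_t/2 .
$$

Then $\bar x_M=0$. Define also

$$
f_t=\psi(\eta x_{t-1})-\psi\Big(\frac{\eta x_t}{2C_0}\Big),\qquad g_t=\lfloor\psi(2x_{t'})\rfloor-\lfloor\psi(x_t/C_0)\rfloor .
$$

Since $x_t\le x_{t-1}/2$, the sum of the $f_t$ splits into a bounded number of telescoping sums, each at most $s$. The same holds for a sum of $g_t$ over any family of disjoint intervals $(t',t]$.

These intervals are disjoint along each chain $t,t',t'',\dots$. They are also disjoint among all $t$ with the same lowest nonzero binary digit. A chain has at most $2\Lambda$ nonzero members, and there are at most $2\Lambda$ digit classes. Hence

$$
\sum_tf_t\le Cs,\qquad\sum_tg_t\le Cs\Lambda,\qquad\sum_{\text{chain}}(3g_t+4s/\Lambda)\le C_2s, \tag{5}
$$

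where $C_2$ does not depend on $L$.

Suppose no successful set has yet been visited. Suppose also that every $i$ with $1\le i<t$ satisfies

$$
E(J_i)\le x_i,\qquad|J_i\setminus J_{i'}|\le3g_i+4s/\Lambda. \tag{6}
$$

Then $|J_{t-1}|\le C_2s$ by (5). We follow the three steps of iteration $t$, and stop the analysis as soon as a successful set appears.

*Step 1.* By Lemma A2(a), this step adds at most $18C_1s+m$ indices in expectation. So it adds at most $C_3s:=4(18C_1s+m)$ with probability at least $3/4$. Fix $L$ by

$$
Ls=C_2s+C_3s+(R'+1)m.
$$

If at most $C_3s$ indices are added, the run is not abandoned in steps 1 and 2.

Call a round *active* if at most $C_3s$ indices have been added, no successful set has appeared, and $E>2\bar x_t$. In an active round, (4) with $\gamma=1/2$ gives $n(E)\le2s/(\eta M)$. Thus $Mn(E)/m\le1$.

By Lemma A2(b), the energy then falls by the factor $1-\eta$ with probability at least $c/n(E)$. When it does, (4) shows that the potential $\psi(\eta\max\{E,\bar x_t\})$ falls by at least $\eta^2n(E)$.

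The potential never increases, and it can fall by at most $s/M$ in total. The expected number of active rounds is therefore at most $s/(c\eta^2M)$. Choose $C_1=4/(c\eta^2)$. Then all $R$ rounds are active with probability at most $1/4$.

Consequently, with probability at least $1/2$, step 1 adds at most $C_3s$ indices and either succeeds or ends with $E\le2\bar x_t=4x_t$.

*Step 2.* While $E>x_t/C_0$, (4) gives $n(E)\le2f_t/\eta$. Moreover $(1-\eta)^{R'}\le1/(4C_0)$. By Lemma A2(b), with probability at least $e^{-C(1+Mf_t/s)}$ this step either succeeds or ends with $E(W_t)\le x_t/C_0$.

*Step 3.* The chain of $t-1$ passes through $t'$, so $J_{t'}\subseteq J_{t-1}\subseteq W_t$. Put $x=x_t/C_0$. Since $W_t$ is not successful, $\nu^2\le x$.

Let $S_1$ index the $\lfloor\psi(x)\rfloor$ smallest nonzero coordinates of $z$. Their energy is at most $x$. Let

$$
S_0=\big((W_t\setminus J_{t'})\cap\operatorname{supp}z\big)\setminus S_1.
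$$

The disjoint union $S_0\cup S_1$ has energy at most $x_{t'}+x\le2x_{t'}$. Hence $|S_0|\le g_t$. By Lemma A3, (6) holds at $i=t$ with probability at least $\exp\{-C\Lambda(1+g_tM\Lambda^2/s)\}$.

*Conclusion.* Since $\bar x_M=0$, these events force a success by step 1 of iteration $M$. Multiplying the conditional probabilities and using (5), one run succeeds with probability at least $e^{-CM\Lambda^4}$. Independent repetition, Lemma A1 and (3) give the error bound.

It remains to check the running time. Every operation is linear algebra, sampling or sorting, except the semidefinite program in Prune. There, rows outside the row space of $V_B$ have weight zero. After whitening the right-hand side, rows of squared norm above $2|T|$ can be given weight zero at a total cost of at most $1/2$. What remains has polynomially bounded data and is solved to the required accuracy in polynomial time. ∎

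**Proof of Corollary 1.** Multiply $m$ by $M$, so that $Mn(E)/m\le1$ at every energy level. Run only step 1, for $\lceil C_1s\rceil$ rounds. The argument for step 1, with potential $\psi(\eta E)\le s$, produces a successful set of size $O(sM)$ with probability at least $1/2$. Repeat independently, and apply Lemma A1 with $k=CsM$. ∎

## C Proof of Results for Many Sources

**Proof of Theorem 3.** Let $h_{\mathbf a}$ be the normalized Hermite polynomials, and let $\xi,\xi'$ be independent copies of the spike. Then

$$
\operatorname{Adv}_\Delta^2=\mathbb E_{\xi,\xi'}\sum_{1\le|\mathbf a|\le\Delta}\mathbb E[h_{\mathbf a}\mid\xi]\;\mathbb E[h_{\mathbf a}\mid\xi'] .
$$

For centered Gaussian laws with covariances $I+B$ and $I+B'$, we have the identity of power series

$$
\sum_{\mathbf a} x^{|\mathbf a|}\,\mathbb E_Bh_{\mathbf a}\;\mathbb E_{B'}h_{\mathbf a}=\det(I-x^2BB')^{-1/2}.
$$

Indeed, replacing $B$ by $xB$ multiplies $\mathbb E_Bh_{\mathbf a}$ by $x^{|\mathbf a|/2}$. For small $x>0$, both sides therefore equal the inner product of the likelihood ratios for $xB$ and $xB'$.

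Given $\xi$, all rows are independent. A row of $H$ has $B=\lambda\xi\xi^\top$. For a row of $(G,w)$, the matrix $B$ is supported on the plane spanned by $(\xi,0)$ and $(0,1)$. In that basis it equals

$$
\begin{pmatrix}\epsilon^2-1&\rho\epsilon\\ \rho\epsilon&0\end{pmatrix}.
$$

With $r=\langle\xi,\xi'\rangle$, the generating function of the whole sample is

$$
\Phi_r(x)=(1-x^2\lambda^2r^2)^{-M/2}\big[(1-x^2\rho^2\epsilon^2r)^2-x^2(1-\epsilon^2)^2r^2\big]^{-D/2}.
$$

If $r=0$, it has no terms of positive degree. Otherwise put

$$
o=s|r|,\qquad\gamma=\frac1{100K},\qquad\varrho=\min\Big\{1,\frac{\gamma}{\lambda|r|}\Big\}.
$$

On the complex disc $|x|\le\varrho$, the two bases differ from one by at most $\varrho^2\lambda^2r^2$ and $3\epsilon^2|r|+\varrho^2r^2$. Both quantities are below $1/2$. So $\Phi_r$ is analytic on the disc, and

$$
\log|\Phi_r(x)|\le M\gamma\lambda|r|+3D\epsilon^2|r|+\frac{D\gamma|r|}{\lambda}\le0.05\,o\log d .
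$$

The last step uses $DM\le s^2\log^2d$. Since $\Delta\le\gamma^2M$, we also have

$$
\varrho^{-\Delta}\le e^{\Delta\lambda|r|/\gamma}\le d^{0.01o}.
$$

By Cauchy's estimate, the coefficients of degrees $1,\dots,\Delta$ sum to at most $\Delta\, d^{0.06o}$ in absolute value.

The integer $o$ is at most the overlap of the two supports. Hence $\Pr(o\ge i)\le(s^2/d)^i\le d^{-i/2}$, and

$$
\operatorname{Adv}_\Delta^2\le\Delta\sum_{i\ge1}d^{-0.44i}.
$$

This tends to zero, because $\Delta\le M\le d^{1/4}\log d$. ∎

**Proof of Theorem 4.** Unused sources can be set to zero, so we may replace $M$ by $\min\{M,\lfloor\log^2d\rfloor\}$. Then (1) holds, and $M+D\le\min\{N,d\}$ for large $d$.

*The instance.* Given $(H,G,w)$, draw independent standard Gaussian vectors $g_1,g_2,g_3$. Form the $N$-row arrays

$$
A=\begin{pmatrix}H/\sqrt{\lambda M}\\ G/\sqrt D\\0\end{pmatrix},\qquad \mathbf y=\sigma\begin{pmatrix}g_1\\ w+\rho g_2\\ g_3\end{pmatrix}.
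$$

The nonzero rows of $A$ are almost surely linearly independent. For $i\le M$, choose $\theta_i$ so that $A\theta_i$ is the $i$-th coordinate vector. Run the estimator, subject to its time bound. Let $\hat w$ be the middle block of $\mathbf X\hat\beta/\sigma$. Reject $\mathbb Q$ if $\|\hat w-w\|^2\le D/8$.

*The null case.* Given the estimator's input, $w$ is Gaussian with covariance $\frac{\rho^2}{1+\rho^2}I=\frac{24}{49}I$. By Anderson's inequality, the test rejects with probability at most $\Pr(\frac{24}{49}\chi^2_D\le D/8)=o(1)$.

*The design in the planted case.* Apply Proposition A3 with a union bound over supports. With probability $1-o(1)$, every unit vector $v$ with $\|v\|_0\le Ls$ has the following two properties.

- The top block of $Av$ is within $4\sqrt{L/K}=0.04$ of $\langle\xi,v\rangle u/\sqrt M$.
- The middle block has norm within $3\sqrt{2L/K}+2\epsilon<0.05$ of $\|v-\langle\xi,v\rangle\xi\|$.

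Since $\|u\|^2/M\to1$, it follows that $0.9\le\|Av\|\le1.1$. In particular, SE$(Ls)$ holds.

*The signal in the planted case.* Put

$$
z=\frac{\sigma\rho\sqrt D}{\epsilon\sqrt N}\,\xi,\qquad\beta^*=z-\sum_{i\le M}(Az)_i\theta_i .
$$

Then $\|z\|_1=10\sigma\rho D/\sqrt{N\log d}\le h$ and $\mathbf X\beta^*=(0,\sigma\rho\mu,0)$. Since $1/25+\rho^2=1$, the noise $\mathbf y-\mathbf X\beta^*$ is $\mathcal N(0,\sigma^2I)$ and is independent of $(A,\beta^*)$.

With probability at least $1/2-o(1)$, the estimator therefore has loss at most $\sigma^2D/(100N)$. This gives $\|\hat w-\rho\mu\|\le0.1\sqrt D$. Also $\|w-\rho\mu\|\le0.21\sqrt D$ with probability $1-o(1)$. As $0.31^2<1/8$, the test has power at least $1/2-o(1)$, contradicting Conjecture 1. ∎

**Random covariates.** Delete the zero rows of $A$. Let $\Omega$ be an $N\times(M+D)$ standard Gaussian matrix, and let $\Omega_2$ be its last $D$ columns. Use the design $\Omega A$, whose rows are i.i.d. $\mathcal N(0,A^\top A)$. Use the response $\sigma\Omega_2w/\sqrt N$, plus fresh Gaussian noise of covariance $\sigma^2(I-\Omega_2\Omega_2^\top/(25N))$.

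With probability $1-o(1)$ we have $\|\Omega\|\le2.1\sqrt N$, so this covariance is at least $0.8\sigma^2I$. Under $\mathbb P$, the result is a regression sample with the same $\beta^*$, and $\mathcal L$ is its out-of-sample error. Under $\mathbb Q$, the conditional covariance of $w$ is at least $0.15I$. The same test therefore works.

## D Useful Results on Random Matrices

**Proposition A1 (Cohen et al., 2015).** *Let $V_j\in\mathbb R^M$ be finitely many vectors, and let $\tau>0$. There are weights $w_j\in[0,1]$, at most $M/\tau$ of them different from one, such that for all $j$,*

$$
w_jV_j^\top\Big(\sum_iw_iV_iV_i^\top\Big)^+V_j\le\tau .
$$

**Proposition A2 (Tropp, 2012).** *Let $Y_j$ be independent positive semidefinite matrices of order at most $M$, with $\|Y_j\|\le\tau$ and $\sum_j\mathbb EY_j=pI$. Then*

$$
\Pr\Big(\lambda_{\min}\Big(\sum_jY_j\Big)\le \frac p2\Big)\le Me^{-p/(8\tau)} .
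$$

**Proposition A3 (Davidson and Szarek, 2001).** *Let $\Omega$ be an $n\times k$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, every unit vector $v$ satisfies $\big|\|\Omega v\|-\sqrt n\big|\le\sqrt k+t$.*
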